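# Efficient nonlinear censored regression when follow-up is only locally sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a smooth, bounded parametric model for the conditional mean of a nonnegative continuous response, right censored independently of the response and the covariates. The conditional law is unspecified, apart from a bounded conditional moment of known order $q>2$. From stratified synthetic data we build a weighted least squares estimator, and a confidence region whose asymptotic level holds uniformly, whatever the censoring law.

Suppose that the conditional survival function at $x$ behaves, locally uniformly, like the power $\kappa(x)$ of the censoring survival function, with $\kappa(X)\neq q/(q-2)$ almost surely. Suppose also that the conditional variance is bounded below, and that the unknown set $\{\kappa>q/(q-2)\}$ identifies an interior parameter. Then the estimator is asymptotically normal at rate $\sqrt n$. If the moment bound is strict, it is locally asymptotically minimax. Only that set contributes to the information, and follow-up may be arbitrarily poor elsewhere. The resulting variance bound depends on $q$ and can be strictly larger than the classical semiparametric bound. Slower rates are also studied.

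**Key words:** insufficient follow-up, Kaplan-Meier estimator, local asymptotic minimax bound, nonlinear regression, right censoring, synthetic data.

**MSC 2020:** 62N02, 62J02, 62G20

## 1 Introduction

Let $Y$ be a duration and $X$ a vector of covariates, related by
$$E[Y\mid X]=f(\theta_0,X),\qquad \theta_0\in\Theta\subset\mathbb R^k,$$
with $f$ known. The errors may depend on $X$ in an unspecified way. The data are $n$ independent copies of $(X,T,\delta)$, where $T=Y\wedge C$, $\delta=\mathbf 1_{\{Y\le C\}}$ and $C$ is independent of $(X,Y)$. We write $G$ for the distribution function of $C$, $\bar G=1-G$, and $\tau_G$ for its right endpoint.

Least squares has been adapted to such data in two ways. One may weight the uncensored observations (Zhou, 1992; Stute, 1999), or replace the responses by synthetic ones (Koul, Susarla and Van Ryzin, 1981; Leurgans, 1987; Fan and Gijbels, 1994). Delecroix, Lopez and Patilea (2006) proved asymptotic normality of the second family for nonlinear $f$. They assume that $Y\le\tau_G$, that $E[Y^2/\bar G(Y)]<\infty$, and a further tail condition. They observe that neither family dominates the other, and that consistent estimation is in general impossible when $Y$ can exceed $\tau_G$. Two questions remain. When can $\theta_0$ be estimated at rate $\sqrt n$? What is then the best possible variance?

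The second question has a classical answer when $\bar G(Y)$ is bounded away from zero. The information bound, and estimators that reach it under working models, come from the theory of coarsened data (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003; see also Rubin and van der Laan, 2007). For uncensored data, see Chamberlain (1987) and Robinson (1987). Within the synthetic data approach, Lai, Ying and Zheng (1995) choose the transformation adaptively, and Fygenson and Zhou (1994) study stratification.

Less is known when $\bar G(Y)$ can be small. Khan and Tamer (2010) show that inverse weighting may then lose the parametric rate. Methods that borrow the error tail from other covariate values (Buckley and James, 1979; Ding and Nan, 2015) need errors independent of $X$. Downweighting poorly observed covariate values is familiar in causal inference, where it changes the target (Crump et al., 2009; see Tenkorang, Duah and Nyarko, 2026, for restricted means).

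This paper addresses both questions without a global condition on follow-up. Suppose that $Y$ has a bounded conditional moment of order $q>2$, and that $\mathbb P(Y>t\mid X=x)$ behaves like $\bar G(t)^{\kappa(x)}$ in the sense of section 2. Let $v(x)$ be the asymptotic variance of the Kaplan-Meier mean under the conditional law at $x$, and let $\dot f=\nabla_\theta f(\theta_0,\cdot)$. Under identification and nondegeneracy conditions, and if $\kappa(X)\ne q/(q-2)$ almost surely, we prove that the local asymptotic minimax covariance is the inverse of
$$E\left[\frac{\dot f(X)\dot f(X)'}{v(X)}\,\mathbf 1_{\{\kappa(X)>q/(q-2)\}}\right].\tag{1.1}$$
An explicit estimator attains it. The estimator uses $q$, but not $\kappa$ or $G$. It needs no differentiability in $x$ and accepts discrete covariates in any fixed dimension.

Formula (1.1) has two consequences. First, the rate is set by the best observed covariate values, whereas the earlier assumptions constrain the worst observed ones. Efficient estimation is therefore possible in cases where the estimators of Koul, Susarla and Van Ryzin, of Leurgans and of Stute are all inconsistent.

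Second, the classical information, which is (1.1) without the indicator, can be too optimistic. Its failure can be seen even at a fixed distribution. Ritov and Bickel (1990) found unattainable bounds in other models. Here we also find the bound that replaces the classical one. To our knowledge, neither (1.1) nor an estimator with these properties was known.

Section 2 describes the model and the estimator, and section 3 gives a representation that holds uniformly over the model. Confidence regions and rates are treated in section 4, asymptotic normality in section 5 and lower bounds in section 6. Section 7 concludes. The proofs are in the appendix.

## 2 Model and estimator

Let $X$ take values in $\mathcal X\subset\mathbb R^d$. Fix $q\in(2,\infty]$ and $K<\infty$. Write $\|Y\|_{q,x}$ for the $L^q$ norm of $Y$ given $X=x$, and $F(\cdot\mid x)$ for the conditional distribution function.

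**Assumption 1** *The set $\Theta$ is compact and convex. The function $f$ is twice continuously differentiable in $\theta$, and $f$, $\nabla_\theta f$, $\nabla^2_\theta f$ are bounded on $\Theta\times\mathcal X$.*

**Assumption 2** *i) $Y\ge0$, $F(\cdot\mid X)$ is continuous, $E[Y\mid X]=f(\theta_0,X)$ and $\|Y\|_{q,X}\le K$ almost surely.*

*ii) $C\ge0$ is independent of $(X,Y)$.*

Let $P$ be the law of $(X,Y)$, and let $\mathcal M$ be the set of all triples $(P,G,\theta_0)$ that satisfy Assumption 2. The law $G$ is arbitrary and may have atoms. Put
$$\beta=1-\frac1q,\qquad \kappa_q=\frac1{2\beta-1}=\frac q{q-2},\qquad \rho(s)=\min\left\{\frac12,\ \frac{\beta s}{1+s}\right\},$$
with $\kappa_\infty=1$. Thus $\rho(s)=1/2$ exactly when $s\ge\kappa_q$.

Given $Y$, the response is observed with probability $\bar G(Y)$. We measure the quality of follow-up at $x$ by two exponents:
$$\underline\kappa(x)=\sup\left\{s>0:\ E\big[\bar G(Y)^{-s}\mathbf 1_{\{X\in U\}}\big]<\infty\text{ for some neighbourhood }U\text{ of }x\right\},$$
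$$\bar\kappa(x)=\inf\left\{s>0:\ \mathbb P(\bar G(Y)\le g\mid X=x)\ge g^s\text{ for all small }g>0\right\},$$
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. By Markov's inequality, $\underline\kappa(X)\le\bar\kappa(X)$ almost surely. Our upper bounds use $\underline\kappa$ and our lower bounds use $\bar\kappa$. When the two agree almost surely, we call the tails *regular* and write $\kappa$.

Let $r(t,x)=E[Y-t\mid Y>t,X=x]$ and define
$$v(x)=\int\frac{r(t,x)^2}{\bar G(t)}\,dF(t\mid x)\in(0,\infty],\qquad I(A)=E\left[\frac{\dot f(X)\dot f(X)'}{v(X)}\mathbf 1_{\{X\in A\}}\right].$$
One has $v(x)\ge \operatorname{Var}(Y\mid X=x)$, by (A.1) below. The classical information is $I(\mathcal X)$.

*Example 1.* Let $X$ have a positive density on a cube, and let $f(\theta,x)=\exp(\theta_1+\theta_2'x)$ with a nonzero true slope. Let $Y$ be conditionally exponential, $C$ exponential with rate $\lambda$, and $q<\infty$. Write $f_0=f(\theta_0,\cdot)$. The tails are regular, with $\kappa=1/(\lambda f_0)$ and $1/v=(1-\lambda f_0)_+/f_0^2$. The condition $E[Y^2/\bar G(Y)]<\infty$ fails as soon as $\lambda f_0(X)\ge1$ with positive probability.

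*Example 2.* Suppose that $F(\cdot\mid x)$ has a right endpoint $\tau(x)$, continuous in $x$, and that $\mathbb P(\tau(X)=\tau_G)=0$. The tails are regular, with $\kappa=\infty$ on $\{\tau<\tau_G\}$ and $\kappa=0$ on $\{\tau>\tau_G\}$.

The estimator is built in four steps. Put $\ell=\lceil\exp\sqrt{\log n}\,\rceil$. This grows faster than every power of $\log n$ and more slowly than every power of $n$.

*Cells.* For $j\ge1$, cut $[-j,j)^d$ into half-open dyadic cubes of side $2^{-j}$, and add the complement as one more cell. Among these nested partitions, take the finest that has at most $\log n$ cells.

*Horizons.* Set aside a pilot sample of size $n_0=\lfloor n/\log n\rfloor$. Keep the cells $B$ that contain at least $n_0/\log^2n$ pilot points. Let $u_B$ be the $\ell$-th largest pilot value of $T$ in $B$. From now on, $B$ ranges over the kept cells.

*Synthetic data.* Among the other $n_1=n-n_0$ observations, let $n_B$ fall in $B$. Let $R_B(t)$ be the number of these with $T_i\ge t$, and let $\hat S_B$ be their Kaplan-Meier survival curve. Put
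$$\hat\mu_B=\int_0^{u_B}\hat S_B(t)\,dt,\qquad \hat v_B=n_B\sum_{X_i\in B,\ T_i\le u_B}\frac{\delta_i}{R_B(T_i)^2}\left(\int_{T_i}^{u_B}\hat S_B(t)\,dt\right)^2 .$$
When $R_B(u_B)>0$, $\hat\mu_B$ is the average of Leurgans' synthetic responses, computed within the cell and stopped at $u_B$. The quantity $\hat v_B$ is a Greenwood-type variance estimate.

*Weights.* Let $\bar f_B(\theta)$ be the average of $f(\theta,X_i)$ over the same $n_B$ observations. Define
$$\hat\sigma_B^2=\hat v_B+\ell\,n\,\hat S_B(u_B)^{2\beta}+\frac1{\log n},\qquad Z_B(\theta)=\frac{\sqrt{n_B}\,\{\hat\mu_B-\bar f_B(\theta)\}}{\hat\sigma_B},\tag{2.1}$$
$$M_n(\theta)=\sum_BZ_B(\theta)^2=|Z(\theta)|^2,\qquad\hat\theta=\arg\min_{\theta\in\Theta}M_n(\theta).$$
If one of these quantities is undefined, $\hat\theta$ is chosen arbitrarily.

The middle term of $\hat\sigma^2_B$ is the essential one. By Hölder's inequality, a mass $\pi$ left beyond the horizon can hide at most $K\pi^\beta$ of the mean. Each cell is charged for this possible bias, and the factor $\ell$ makes the charge dominate it. Weighting moment conditions by their worst-case bias is an idea used in another setting by Armstrong and Kolesár (2021). Here the size of the bias is read from the end of the Kaplan-Meier curve.

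## 3 A uniform representation for stratified synthetic data

Regard the pilot sample as fixed. Let $p_B=\mathbb P(X\in B)$. Let $F_B$, $\Lambda_B$ and $\mu_B$ be the distribution function, cumulative hazard and mean of $Y$ given $X\in B$. For $t\le u_B$, let $r_B(t)=E[Y\wedge u_B-t\mid Y>t,X\in B]$. Put
$$\pi_B=1-F_B(u_B),\qquad v_B=\int_0^{u_B}\frac{r_B^2}{\bar G}\,dF_B,\qquad\sigma_B^2=v_B+\ell n\pi_B^{2\beta}+\frac1{\log n}.$$
For a non-pilot observation with $X_i\in B$, let $M_i(t)=\delta_i\mathbf 1_{\{T_i\le t\}}-\Lambda_B(t\wedge T_i)$. Define
$$\eta_i=-\int_0^{u_B}\frac{r_B(t)}{\bar G(t-)}\,dM_i(t),\qquad\zeta_B=\frac1{\sigma_B\sqrt{n_1p_B}}\sum_{X_i\in B}\{\eta_i-f(\theta_0,X_i)+\mu_B\}.$$

**Lemma 1** *Under Assumption 1, the following hold with probability tending to one, uniformly over $\mathcal M$.*

*i) For all $B$, $\hat\sigma_B/\sigma_B$ and $n_B/(n_1p_B)$ equal $1+O(\ell^{-1/4})$. Moreover $|Z(\theta_0)-\zeta|\le\ell^{-1/10}$ and $|\zeta|\le\frac12\log n$.*

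*ii) Given the pilot sample, $\zeta$ is a sum of independent centred vectors of norm at most $1/\ell$. Its covariance matrix $\Gamma$ is diagonal, with entries*
$$\gamma_B=\sigma_B^{-2}\left\{v_B-\operatorname{Var}(f(\theta_0,X)\mid X\in B)+O(\pi_B^\beta)\right\}\le1.$$

The lemma contains no condition on the censoring tail. In particular, it covers cells in which the mean of $Y$ is not identified.

## 4 Consistency and confidence regions

Let $d_B(\theta)$ be the pilot average of $\nabla_\theta f(\theta,X_i)$ in $B$. Let $\hat\Pi(\theta)$ be the orthogonal projection on the column space of the matrix with rows $\sqrt{n_B}\,d_B(\theta)'/\hat\sigma_B$. Define
$$\mathcal C_n=\left\{\theta\in\Theta:\ M_n(\theta)\le\log^2n,\ \ |\hat\Pi(\theta)Z(\theta)|^2\le\chi^2_{k,1-\alpha}\right\}.$$

**Theorem 2** *Under Assumption 1, $\ \liminf_n\ \inf_{\mathcal M}\ \mathbb P(\theta_0\in\mathcal C_n)\ge1-\alpha$.*

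The region need not shrink, since $\theta_0$ need not be identified. We say that a set $A$ *identifies* $\theta_0$ if $E[\dot f(X)\dot f(X)'\mathbf 1_{\{X\in A\}}]$ is nonsingular and
$$\mathbb P\big(f(\theta,X)\ne f(\theta_0,X),\ X\in A\big)>0\quad\text{for all }\theta\ne\theta_0 .$$
A sequence $(P_n,G_n,\theta_n)$ in $\mathcal M$ is *local* to $(P,G,\theta_0)$ if the laws it gives to the $n$ observations are contiguous to their laws under $(P,G)$. The constant sequence is local.

**Theorem 3** *Let Assumptions 1 and 2 hold, and suppose that $\{\underline\kappa>s\}$ identifies $\theta_0$ for some $s>0$. Then, for every $\epsilon>0$ and along every local sequence, $|\hat\theta-\theta_n|$ and the diameter of $\mathcal C_n$ are $O_P(n^{-\rho(s)+\epsilon})$.*

The procedure does not use $s$, so the conclusion holds for every admissible $s$ at once.

## 5 Asymptotic normality

**Assumption 3** *$\theta_0$ is interior to $\Theta$, and $\operatorname{Var}(Y\mid X)\ge c_0$ almost surely for some $c_0>0$.*

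A *loss* is a bounded Lipschitz function $L:\mathbb R^k\to[0,\infty)$ whose sublevel sets are convex and symmetric. The local risk of an estimator sequence $\tilde\theta$ is
$$\mathcal R(\tilde\theta)=\sup\ \limsup_n\ E_{P_n,G_n}L\big(\sqrt n(\tilde\theta-\theta_n)\big),$$
where the supremum is over all local sequences. For a positive definite matrix $J$, write $\mathcal L(J)=E\,L(\mathcal N(0,J^{-1}))$.

**Theorem 4** *Let Assumptions 1 to 3 hold. Suppose that $\mathcal O=\{\underline\kappa>\kappa_q\}$ identifies $\theta_0$. Then $I(\mathcal O)$ is nonsingular, and the following hold.*

*i) For every loss, $\mathcal R(\hat\theta)\le\mathcal L(I(\mathcal O))$. In particular $\hat\theta$ is $\sqrt n$-consistent.*

*ii) Suppose also that $\bar\kappa(X)<\kappa_q$ almost surely on $\{X\notin\mathcal O\}$. Then*
$$\sqrt n(\hat\theta-\theta_0)\Longrightarrow\mathcal N\big(0,I(\mathcal O)^{-1}\big).$$
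*For each $\epsilon\in(0,1)$, with probability tending to one, $\mathcal C_n$ lies between the two ellipsoids*
$$\{\theta:\ n(\theta-\hat\theta)'I(\mathcal O)(\theta-\hat\theta)\le(1\pm\epsilon)\chi^2_{k,1-\alpha}\}.$$

Part i) requires nothing of the follow-up outside $\mathcal O$.

## 6 Lower bounds

We now ask that the moment bound be strict, so that $P$ can be perturbed inside the model.

**Assumption 4** *$\|Y\|_{q,X}\le K'$ almost surely for some $K'<K$.*

**Theorem 5** *Let Assumptions 1 to 4 hold. The following statements are true even if $G$ is known.*

*i) If $\bar I=I(\{\bar\kappa\ge\kappa_q\})$ is nonsingular, then $\mathcal R(\tilde\theta)\ge\mathcal L(\bar I)$ for every estimator and every loss.*

*ii) Suppose that, for some $s\in(0,\kappa_q]$ and $g_0>0$, almost surely $\mathbb P(\bar G(Y)\le g\mid X)\ge g^s$ for all $g\le g_0$. Suppose also that, for some unit vector $e$, $f(\theta_0+te,\cdot)\ge f(\theta_0,\cdot)$ for all small $t>0$. Then, for every $\epsilon>0$, no estimator has error $o_P(n^{-\rho(s)-\epsilon})$ along all local sequences.*

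The condition on $e$ holds when the model has an intercept or a scale factor. Combining Theorems 4 and 5 gives the main result.

**Corollary 6** *Let Assumptions 1 to 4 hold, with regular tails and $\mathbb P(\kappa(X)=\kappa_q)=0$. Suppose that $\mathcal O=\{\kappa>\kappa_q\}$ identifies $\theta_0$. Then $\sqrt n(\hat\theta-\theta_0)\Longrightarrow\mathcal N(0,I(\mathcal O)^{-1})$ and, for every loss,*
$$\inf_{\tilde\theta}\mathcal R(\tilde\theta)=\mathcal R(\hat\theta)=\mathcal L(I(\mathcal O)).$$

In Example 1, every open set that meets the interior of the cube identifies $\theta_0$. Under our assumptions, Theorems 3 and 5 show that the optimal exponent of convergence is $\rho(\max_x\kappa(x))$. When $\max_x\kappa(x)>\kappa_q$, the information is
$$E\left[(1-\lambda f_0(X))\,\mathbf 1_{\{\lambda f_0(X)<1-2/q\}}\begin{pmatrix}1\\X\end{pmatrix}\begin{pmatrix}1\\X\end{pmatrix}'\right].$$
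The classical formula has $1$ in place of $1-2/q$.

In Example 2, take $f(\theta,x)=\theta$, and suppose that $\tau(X)$ falls on each side of $\tau_G$ with positive probability. By the strong law of Stute and Wang (1993), the estimators of Koul, Susarla and Van Ryzin, of Leurgans and of Stute converge respectively to
$$E[Y\mathbf 1_{\{Y\le\tau_G\}}],\qquad E[Y\wedge\tau_G],\qquad E[Y\mid Y\le\tau_G].$$
All three limits are below $\theta_0$. Under Assumptions 1 to 4, $\hat\theta$ is efficient.

One may ask whether the threshold $\kappa_q$ only reflects our use of local uniformity, and whether the neighbourhoods in the definition of $\underline\kappa$ are needed. The next theorem answers both questions at fixed distributions. Call an estimator *classically efficient* at a law if it is asymptotically linear there with influence function
$$I(\mathcal X)^{-1}\frac{\dot f(X)}{v(X)}\,\eta,\qquad\eta=-\int\frac{r(t,X)}{\bar G(t-)}\,dM(t),$$
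where $M$ is the counting process martingale of $(T,\delta)$ given $X$.

**Theorem 7** *Let $f(\theta,x)=\theta$ and $\Theta=[0,2]$.*

*i) Let $q<\infty$ and $1<s<\kappa_q$. Let $X$ be uniform on $\{0,1\}$, $C$ standard exponential, and $Y$ uniform on $[0,2/s]$ given $X=0$. Let $K$ exceed both $2/s$ and the $L^q$ norm of the exponential law with mean $1/s$. The law of $Y$ given $X=1$ ranges over the class $\mathcal F$ of continuous laws on $[0,\infty)$ with mean $1/s$ and $L^q$ norm at most $K$.*

*Then $\hat\theta$ is $\sqrt n$-consistent at every law of $\mathcal F$. An estimator that is classically efficient at every law of $\mathcal F$ with $\kappa(1)=s$ fails to be $\sqrt n$-consistent at some law of $\mathcal F$.*

*ii) Let $X$ be uniform on $[0,1)$, $C=1$ and $K\ge4$. For every estimator $\tilde\theta$ and every sequence $b_n\to0$, there is a law in $\mathcal M$ satisfying Assumption 3 such that $\mathbb P(Y<1\mid X=x)=1$ on a set of measure at least $1/4$, and*
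$$\limsup_n\mathbb P(|\tilde\theta-\theta_0|\ge b_n)\ge1/4 .$$

In part ii) the classical information is positive and a quarter of the covariate values are never censored. Even so, no rate can be guaranteed.

## 7 Conclusion

A parametric mean can be estimated efficiently from the covariate values that are followed long enough, and these need not be known in advance. With regular tails and $q$ conditional moments, "long enough" means $\kappa(x)>q/(q-2)$. Values with a smaller exponent add nothing to the local minimax information, even when their Kaplan-Meier variance is finite.

The results have limits. The censoring must be independent of $(X,Y)$, and an order $q>2$ must be specified. We do not determine the exact constant when the two exponents disagree about the threshold, or when $\kappa(X)=\kappa_q$ with positive probability. Rates slower than $\sqrt n$ are determined only up to factors $n^\epsilon$, and under the additional conditions of Theorem 5 ii). The tuning sequences were chosen to keep the proofs short, and we make no claim about small samples.

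## A Appendix

We use three known results.

*Martingale representation* (Efron and Johnstone, 1990). Let $F$ be continuous, $S=1-F$, $\Lambda=-\log S$ and $M^Y(t)=\mathbf 1_{\{Y\le t\}}-\Lambda(t\wedge Y)$. For $\phi\in L^2(F)$, put $\phi^\sharp(t)=\phi(t)-E[\phi(Y)\mid Y>t]$. Then
$$\phi(Y)-E\phi(Y)=\int\phi^\sharp\,dM^Y,\qquad\operatorname{Var}\phi(Y)=\int(\phi^\sharp)^2dF.\tag{A.1}$$
The martingale of the censored observation is $M(t)=M^Y(t\wedge C)$, and $E(\int b\,dM)^2=\int b^2\bar G\,dF$.

*Duhamel's identity* (Gill, 1980). Let $R$ be the number at risk and $M_\bullet=\sum_iM_i$. As long as $R(t)>0$,
$$\frac{\hat S(t)}{S(t)}-1=-\int_0^t\frac{\hat S(w-)}{S(w)}\,\frac{dM_\bullet(w)}{R(w)}.\tag{A.2}$$

*The Hájek-Le Cam theorem* (Le Cam and Yang, 2000, chapter 6). In locally asymptotically normal experiments with local parameter $h$ and nonsingular information $J$,
$$\lim_{c\to\infty}\liminf_n\inf_{\tilde h}\sup_{|h|\le c}E_hL(\tilde h-h)\ge\mathcal L(J).$$

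**Lemma A.1** *With probability tending to one uniformly over $\mathcal M$, the pilot sample has the following properties. Every cell with $p_B\ge2/\log^2n$ is kept. Every kept cell has $p_B\ge1/(2\log^2n)$ and*
$$p_B\pi_B\bar G(u_B-)\ge\frac{\ell}{2n_0},\qquad p_B\pi_B\bar G(u_B)\le\frac{2\ell}{n_0}.\tag{A.3}$$

**Proof.** The claims on $p_B$ follow from Chebyshev's inequality and a union bound.

Let $T^B$ equal $T$ if $X\in B$, and $-1$ otherwise. Represent its pilot copies as $Q(1-U_i)$, where $Q$ is its quantile function and the $U_i$ are uniform. For a kept cell, $u_B=Q(1-U_{(\ell)})$. Hence, for a new observation,
$$\mathbb P(T^B>u_B)\le U_{(\ell)}\le\mathbb P(T^B\ge u_B).$$
By Chebyshev's inequality, $U_{(\ell)}\in[\ell/(2n_0),2\ell/n_0]$ with probability $1-O(1/\ell)$. There are at most $\log n$ cells. ■

From now on the pilot sample is assumed to have these properties. In particular, the discarded cells have total probability at most $2/\log n$.

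**Lemma A.2** *Consider $m$ independent observations from one cell, and drop the index $B$. Let $y(t)=\mathbb P(T\ge t)$, suppose that $my(u)\ge\ell\ge16$, and put $\varepsilon=\ell^{-1/4}$. Then*
$$E(Y-u)_+\le K\pi^\beta,\qquad|\eta_i|\le(1+\log m)K\pi^\beta/y(u).\tag{A.4}$$
*With probability $1-O(\varepsilon)$,*
$$\left|\frac{\hat S(u)}\pi-1\right|\le\varepsilon,\qquad|\hat v-v|\le O(\varepsilon)(v+m\pi^{2\beta}),$$
$$\Big|\sqrt m\,\{\hat\mu-E(Y\wedge u)\}-m^{-1/2}\sum_i\eta_i\Big|\le\sqrt{\varepsilon v}.$$
*The constants depend only on $K$.*

**Proof.** Hölder's inequality gives $E(Y-t)_+\le KS(t)^\beta$ for $t\ge0$. On $[0,u]$, put $A(t)=\int_t^uS$ and $h=A/y$. Then $\eta_i=-\int_0^uh\,dM_i$, $v=\int_0^uh^2y\,d\Lambda$ and
$$h(t)\le KS(t)^{\beta-1}/\bar G(t-)\le K\pi^\beta/y(u).$$
Since $\Lambda(u)\le\log m$, (A.4) follows.

The process $R/(my)$ is the left limit of the martingale $\sum_i\mathbf 1_{\{T_i>t\}}/(m\mathbb P(T>t))$, whose variance on $[0,u)$ is at most $1/\ell$. By Doob's inequality, $\sup_{t\le u}|R/(my)-1|\le\varepsilon$ with probability at least $1-\varepsilon^2$.

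Let $H(t)$ be the predictable indicator that $R(t)/(my(t))$ and $\hat S(t-)/S(t)$ are both within $\varepsilon$ of one. Let $W$ be the right side of (A.2) with the factor $H$ inserted in the integrand. Then
$$EW(u)^2\le O(1)\int_0^u\frac{d\Lambda}{my}\le\frac{O(1)}{m\bar G(u-)}\int_0^u\frac{dF}{S^2}=O(1/\ell).$$
So $\sup_{t\le u}|W|<\varepsilon$ with probability $1-O(\varepsilon^2)$.

Work on the intersection of these two events. We have $H=1$ up to and including the first time at which $\hat S/S$ leaves $[1-\varepsilon,1+\varepsilon]$, as long as we stay in $[0,u]$. Up to that time $\hat S/S-1=W$, and $|W|<\varepsilon$. Hence there is no such time in $[0,u]$. This proves the bound on $\hat S(u)$. Fubini's theorem gives
$$\hat\mu-A(0)=\int_0^uA\,dW=-\frac1m\int_0^uh\varphi H\,dM_\bullet,\qquad\varphi(t)=\frac{\hat S(t-)}{S(t)}\frac{my(t)}{R(t)}.$$
Since $|\varphi-1|H=O(\varepsilon)$, the variable $m^{-1/2}\int_0^uh(\varphi-1)H\,dM_\bullet$ has second moment $O(\varepsilon^2v)$. Chebyshev's inequality gives the expansion of $\hat\mu$.

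On the same event, $\hat v=(1+O(\varepsilon))\,m^{-1}\sum_{T_i\le u}\delta_ih(T_i)^2$. This average has mean $v$, and its variance is at most
$$v\sup h^2/m\le K^2v\,m\pi^{2\beta}/\ell^2 .$$
Chebyshev's inequality completes the proof. ■

**Proof of Lemma 1.** With probability tending to one, $n_B/(n_1p_B)=1+O(n^{-1/3})$ for all $B$. By (A.3), Lemma A.2 then applies in every cell, given the pilot sample and the cell memberships. The total exceptional probability is $O(\varepsilon\log n)$. We obtain $\hat\sigma_B/\sigma_B=1+O(\varepsilon)$.

The bias $E[(Y-u_B)_+\mid X\in B]$, multiplied by $\sqrt{n_B}/\sigma_B$, is at most $K\ell^{-1/2}$. Therefore
$$Z_B(\theta_0)=(1+O(\varepsilon))\zeta_B+O(\sqrt\varepsilon).\tag{A.5}$$

Each observation contributes a centred term to a single coordinate of $\zeta$, so $\Gamma$ is diagonal. By (A.3) and (A.4), this term is $O(\ell^{-3/2}\log n+n^{-1/2}\log^{3/2}n)$, which is below $1/\ell$ for large $n$.

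Integrating out $C$ and using (A.1), we get $E[\eta_i\mid X_i,Y_i]=Y_i\wedge u_B-E[Y\wedge u_B\mid X\in B]$. Write $f_0=f(\theta_0,X)$ and take moments given $X\in B$. Since $\operatorname{Cov}(Y,f_0)=\operatorname{Var}f_0$,
$$\operatorname{Var}(\eta-f_0)=v_B-\operatorname{Var}f_0+2\operatorname{Cov}((Y-u_B)_+,f_0).$$
The last term is $O(\pi_B^\beta)$. For large $n$ it is at most $\ell n\pi_B^{2\beta}+1/\log n$, by the inequality of arithmetic and geometric means. This proves ii).

Finally, $E|\zeta|^2\le\log n$. Markov's inequality and (A.5) give the rest of i). ■

We record a consequence of Lemma 1 ii) and Lindeberg's theorem. Let $N$ be a matrix with at most $k$ rows and bounded operator norm, determined by the pilot sample. Then, uniformly and in the bounded Lipschitz metric,
$$\text{the conditional law of }N\zeta\text{ is within }o(1)\text{ of }\mathcal N(0,N\Gamma N').\tag{A.6}$$

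**Proof of Theorem 2.** By Lemma 1, $M_n(\theta_0)\le\log^2n$ with probability tending to one.

Let $\Pi$ be defined like $\hat\Pi(\theta_0)$, with $n_1p_B$ and $\sigma_B$ in place of $n_B$ and $\hat\sigma_B$. It is determined by the pilot sample. The range of $\hat\Pi(\theta_0)$ is the image of the range of $\Pi$ under a diagonal matrix that is within $O(\varepsilon)$ of the identity. Hence $\|\hat\Pi(\theta_0)-\Pi\|=O(\varepsilon)$, whatever the rank, and
$$|\hat\Pi(\theta_0)Z(\theta_0)|=|\Pi\zeta|+o_P(1).$$
Apply (A.6), taking as rows of $N$ an orthonormal basis of the range of $\Pi$. Since $N\Gamma N'$ is bounded by the identity, the squared norm of the approximating Gaussian vector is stochastically smaller than $\chi^2_k$. ■

Call a dyadic cube $V$ an *$s$-cube* if $E[\bar G(Y)^{-s}\mathbf 1_{\{X\in V\}}]<\infty$. The $s$-cubes cover $\{\underline\kappa>s\}$, and their dyadic subcubes are $s$-cubes. For large $n$, any given dyadic cube is a union of cells.

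**Lemma A.3** *Let $V$ be an $s$-cube. Uniformly over the kept cells $B\subset V$,*
$$\pi_B\le n^{-s/(1+s)+o(1)},\qquad\sigma_B^2\le n^{1-2\rho(s)+o(1)}.$$

**Proof.** Put $L_B=E[\bar G(Y)^{-s}\mid X\in B]$, which is $O(\log^2n)$. Markov's inequality gives $S_B(t)\le L_B\bar G(t)^s$, where $S_B=1-F_B$. By (A.3),
$$\pi_B^{1+s}\le L_B\{\pi_B\bar G(u_B)\}^s\le n^{-s+o(1)}.$$

For $t<u_B$ we have $r_B(t)\le KS_B(t)^{-1/q}$ and $1/\bar G(t)\le(L_B/S_B(t))^{1/s}$. By (A.3), we also have $1/\bar G(t)\le n\pi_B$. Substituting $w=S_B(t)$,
$$v_B\le n^{o(1)}\int_0^1w^{-2/q}\min\{w^{-1/s},n^{1/(1+s)}\}\,dw\le n^{o(1)}\big(1+n^{1-2\beta s/(1+s)}\big).$$
The last step splits the integral at $w=n^{-s/(1+s)}$. ■

**Proof of Theorem 3.** First take the fixed law. Let $m_V(\theta)=E[\{f(\theta,X)-f(\theta_0,X)\}\mathbf 1_{\{X\in V\}}]$.

A bounded function whose integral over every $s$-cube is zero vanishes almost surely on $\{\underline\kappa>s\}$. So the identification condition has two consequences. The vectors $\nabla m_V(\theta_0)$ span $\mathbb R^k$, and for each $\theta\ne\theta_0$ some $m_V(\theta)$ is nonzero. Use the first near $\theta_0$, and the second together with compactness elsewhere. We find $s$-cubes $V_1,\dots,V_J$ and $c>0$ with
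$$\sum_jm_{V_j}(\theta)^2\ge c|\theta-\theta_0|^2\quad\text{on }\Theta.$$

By the uniform law of large numbers for $\nabla_\theta f$, and because the discarded cells have vanishing mass,
$$\sum_{B\subset V_j}\frac{n_B}{n_1}\{\bar f_B(\theta)-\bar f_B(\theta_0)\}=m_{V_j}(\theta)+o_P(1)|\theta-\theta_0|$$
uniformly in $\theta$. The Cauchy-Schwarz inequality now gives, with probability tending to one,
$$\frac c2|\theta-\theta_0|^2\le\frac J{n_1}\ \max_{B\subset V_1\cup\dots\cup V_J}\hat\sigma_B^2\ \,|Z(\theta)-Z(\theta_0)|^2\quad\text{for all }\theta.$$
By Lemmas 1 and A.3, the set $\{M_n\le\log^2n\}$ lies within $n^{-\rho(s)+\epsilon}$ of $\theta_0$, with probability tending to one.

This event depends only on the data, so its probability also tends to one along any local sequence. Along that sequence, Lemma 1 shows that the set contains $\theta_n$, and therefore $\hat\theta$. It always contains $\mathcal C_n$. ■

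For $s<\kappa_q$ and $g_0\in(0,1)$, put
$$\mathcal E(s,g_0)=\{x:\ \mathbb P(\bar G(Y)\le g\mid X=x)\ge g^s\text{ for all }g\le g_0\}.$$
These sets increase to $\{\bar\kappa<\kappa_q\}$ as $s\uparrow\kappa_q$ and $g_0\downarrow0$.

**Lemma A.4** *Let Assumptions 1 to 3 hold. Define $w_n(x)=\sigma_B^{-2}$ and $\gamma_n(x)=\gamma_B$ for $x$ in a kept cell $B$, and let both be zero elsewhere. Then $w_n$ is bounded uniformly in large $n$. On $\mathcal O$, we have $v<\infty$ almost surely, $w_n\to1/v$ and $\gamma_n\to1$. On $\{\bar\kappa<\kappa_q\}$, we have $w_n\to0$. The limits are in measure for the law of $X$.*

**Proof.** *Boundedness.* If $\ell n\pi_B^{2\beta}\ge1$, then $\sigma_B^2\ge1$. Otherwise $E[(Y-u_B)_+^2\mid X\in B]\le K^2\pi_B^{1-2/q}=o(1)$. In that case (A.1) gives $v_B\ge\operatorname{Var}(Y\wedge u_B\mid X\in B)\ge c_0/2$.

*The set $\mathcal O$.* It is enough to work on one $s$-cube $V$ with $s>\kappa_q$. Since $2/q+1/s<1$, Hölder's inequality gives $E[Y^2\bar G(Y)^{-1}\mathbf 1_{\{X\in V\}}]<\infty$.

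Let $\nu$ be the measure on $[0,\tau_G)$ with $\nu[0,t]=1/\bar G(t)$. For a continuous $F$ carried by this interval, apply (A.1) to the law of $Y$ given $Y>t$ and integrate in $t$. This gives
$$\|\phi\|_F^2:=\int\frac{(\phi^\sharp)^2}{\bar G}dF=\int S(t)\operatorname{Var}(\phi(Y)\mid Y>t)\,\nu(dt)\le\int\frac{\phi^2}{\bar G}\,dF.\tag{A.7}$$
With this seminorm, $v(x)=\|y\|^2_{F(\cdot\mid x)}$, which is therefore finite almost surely on $V$, and $v_B=\|y\wedge u_B\|^2_{F_B}$. By (A.7), Hölder's inequality and Lemma A.3,
$$\big(\|y\|_{F_B}-\sqrt{v_B}\big)^2\le K^2L_B^{1/s}\pi_B^{1-2/q-1/s}\to0 .$$

Let $B$ be the cell containing $x$, and put $m_{j,n}(t,x)=E[Y^j\mathbf 1_{\{Y>t\}}\mid X\in B]$. With the convention $0/0=0$,
$$\|y\|_{F_B}^2=\int(m_{2,n}-m_{1,n}^2/m_{0,n})\,d\nu.$$
By martingale convergence, the integrand converges for almost every $(t,x)$ to the corresponding integrand for $v(x)$. It lies between $0$ and $m_{2,n}$. The functions $m_{2,n}$ converge almost everywhere, and they have the same finite integral over $[0,\tau_G)\times V$ as their limit. The generalized dominated convergence theorem gives $\|y\|^2_{F_B}\to v$ in $L^1(V)$.

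By Lemma A.3, $\ell n\pi_B^{2\beta}\to0$. By martingale convergence, $\operatorname{Var}(f(\theta_0,X)\mid X\in B)\to0$ almost surely. The two limits on $\mathcal O$ follow.

*The set $\{\bar\kappa<\kappa_q\}$.* For almost every $x\in\mathcal E(s,g_0)$, that set eventually has conditional probability at least $1/2$ in the cell $B$ of $x$. Suppose that $B$ is kept, and let $g=n^{-1/(1+s)}$.

If $\bar G(u_B-)\le g$, then (A.3) gives $\pi_B\ge1/(ng)=g^s$. Otherwise $\{\bar G(Y)\le g\}\subset\{Y\ge u_B\}$, so $\pi_B\ge g^s/2$. In both cases $n\pi_B^{2\beta}\to\infty$, because $s<\kappa_q$. ■

**Proof of Theorem 4.** The matrix $I(\mathcal O)$ is nonsingular because $v<\infty$ almost surely on $\mathcal O$.

Fix a local sequence and compute population quantities under it. Let $D$ and $\hat D(\theta)$ be the matrices whose rows are respectively
$$\sqrt{p_B}\;E[\nabla_\theta f(\theta_n,X)\mid X\in B]'/\sigma_B\qquad\text{and}\qquad\sqrt{n_B/n_1}\;\nabla\bar f_B(\theta)'/\hat\sigma_B.$$
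Put $I_n=D'D$. We have $\|D\|=O(\sqrt{\log n})$. By Lemma 1, Assumption 1 and Chebyshev's inequality, with probability tending to one,
$$\sup_{|\theta-\theta_n|\le n^{-1/3}}\|\hat D(\theta)-D\|\le\ell^{-1/5}.\tag{A.8}$$

Apply the proof of Theorem 3 with $s=\kappa_q$. It shows that $\{M_n\le\log^2n\}$ lies in this ball and in the interior of $\Theta$, with probability tending to one. Then $\hat D(\hat\theta)'Z(\hat\theta)=0$. The Jacobian of $Z$ is $-\sqrt{n_1}\hat D$. So (A.8) and Lemma 1 yield
$$(I_n+o_P(1))\sqrt{n_1}(\hat\theta-\theta_n)=D'\zeta+o_P(1).\tag{A.9}$$

Under the fixed law, $I_n$ is the integral of $w_n\dot f_n\dot f_n'$ against the law of $X$, where $\dot f_n$ is the cell average of $\dot f$. The functions $\dot f_n$ converge to $\dot f$ boundedly and almost surely. Lemma A.4 gives $I_n\ge I(\mathcal O)-o_P(1)$. By (A.8), $I_n$ differs by $o_P(1)$ from the statistic $\hat D(\hat\theta)'\hat D(\hat\theta)$, under the fixed law and along the local sequence. By contiguity, the same lower bound holds along the sequence.

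It follows that $\sqrt n(\hat\theta-\theta_n)=N\zeta+o_P(1)$ with $N=I_n^{-1}D'$, and
$$N\Gamma N'\le NN'=I_n^{-1}\le I(\mathcal O)^{-1}+o_P(1).$$
Statement (A.6) and Anderson's inequality prove i).

Under the condition of ii), Lemma A.4 shows that $I_n$ and $D'\Gamma D$ both converge to $I(\mathcal O)$. This gives the normal limit.

The bound (A.8) also holds with the pilot gradients $d_B(\theta)$. So, on the same ball, $\hat\Pi(\theta)$ is within $O(\ell^{-1/5})$ of the projection on the columns of $D$. On $\{M_n\le\log^2n\}$ we have $|Z(\theta)-Z(\hat\theta)|\le2\log n$, and hence $\sqrt n|\theta-\hat\theta|=O_P(\log n)$. Expand $Z$ around $\hat\theta$ and use $D'Z(\hat\theta)=o_P(1)$. Uniformly on that set,
$$|\hat\Pi(\theta)Z(\theta)|=\sqrt{n_1}\,|D(\theta-\hat\theta)|+o_P(1).$$
On the two ellipsoids, $|Z(\theta)|\le\frac12\log n+O_P(1)$, so they are contained in that set. The claim on $\mathcal C_n$ follows. ■

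The lower bounds rest on the next lemma. As in Bahadur and Savage (1956), a small mass is moved far away. Censoring allows this mass to be much larger than $1/n$.

**Lemma A.5** *Let $P'$ be a law of $(X,Y)$ with continuous conditional laws on $[0,\infty)$, and let $a,g\in(0,1)$. Let $\Delta\ge0$ be a function of $x$ that vanishes wherever $P'(\bar G(Y)\le g\mid X=x)<a$. Then there is a law $P''$, with the same law of $X$ and continuous conditional laws on $[0,\infty)$, such that:*

*i) the conditional mean increases by $\Delta(x)$, and $\|Y\|_{q,x}$ increases by at most $\Delta(x)a^{-\beta}$;*

*ii) the total variation distance is at most $a$ between $P'$ and $P''$, and at most $ag$ between the two laws of $(X,T,\delta)$.*

**Proof.** Where $\Delta(X)>0$, draw a Bernoulli variable $\xi$, independently of $C$, with
$$\mathbb P(\xi=1\mid X,Y)=a\,\mathbf 1_{\{\bar G(Y)\le g\}}\big/P'(\bar G(Y)\le g\mid X).$$
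Put $\xi=0$ elsewhere. Replace $Y$ by $Y+\xi\Delta(X)/a$. Minkowski's inequality gives i). The observation changes only if $\xi=1$ and $C\ge Y$, and this event has probability at most $ag$. ■

Given an exponent $s$, we apply the lemma with
$$g_n=(n\log n)^{-1/(1+s)},\qquad a_n=g_n^s/2.\tag{A.10}$$
Then $na_ng_n\to0$, so the laws of the two censored samples are $o(1)$ apart in total variation. Also $a_n^{-\beta}=n^{\beta s/(1+s)+o(1)}$.

**Proof of Theorem 5.** For ii), let $\theta_n=\theta_0+n^{-\rho(s)-\epsilon}e$. Apply Lemma A.5 to $P$, with (A.10) and $\Delta=f(\theta_n,\cdot)-f(\theta_0,\cdot)$. As $a_n^{-\beta}\sup\Delta\to0$, the new laws belong to $\mathcal M$ for large $n$. Their samples are asymptotically indistinguishable from those of $P$. So no estimator has error $o_P(|\theta_n-\theta_0|)$ under both.

The proof of i) has three steps.

*A bounded score.* Call a function $\psi(X,Y)$ *admissible* if $E[\psi\mid X]=0$ and $E[Y\psi\mid X]=1$. Write $\tilde\psi=E[\psi\mid X,T,\delta]$. By Assumptions 2 and 3, $\operatorname{Cov}(Y,Y\wedge m\mid X)\ge c_0/2$ for a large constant $m$. Hence
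$$\psi_0=\frac{Y\wedge m-E[Y\wedge m\mid X]}{\operatorname{Cov}(Y,Y\wedge m\mid X)}$$
is bounded and admissible.

Working given $X$, put $\bar G_j=\max(\bar G,1/j)$ and
$$v_j=\int\frac{r^2}{\bar G_j}\,dF,\qquad\psi_j=-\frac1{v_j}\int\frac r{\bar G_j}\,dM^Y.$$
Then $c_0\le v_j\uparrow v$. By (A.1), $\psi_j$ is admissible and $E[\psi_j^2\mid X]\le j/c_0$. The function $\tilde\psi_j$ is the same integral stopped at $C$, so $E[\tilde\psi_j^2\mid X]\le1/v_j$.

Truncate $\psi_j$ at a high level and centre it given $X$, which gives a function $\chi$. Then $\chi+(1-E[Y\chi\mid X])\psi_0$ is bounded and admissible, and it tends to $\psi_j$ in $L^2(P)$ as the level grows. Consequently, for any $\epsilon>0$, there are a bounded admissible $\psi$ and a set $\mathcal E=\mathcal E(s,g_0)$, with $s<\kappa_q$, such that
$$J_\psi:=E\big[\tilde\psi^2\dot f(X)\dot f(X)'\mathbf 1_{\{X\notin\mathcal E\}}\big]\le\bar I+\epsilon\,\mathrm{Id}.$$

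*The alternatives.* Fix $c>0$. For $|h|\le c$, let $\Delta_h=f(\theta_0+h/\sqrt n,\cdot)-f(\theta_0,\cdot)$, and choose $b$ with $|\Delta_h|\le b/\sqrt n$ for all such $h$. Define $P'_h$ by
$$\frac{dP'_h}{dP}=1+\psi\left\{\Delta_h(X)\mathbf 1_{\{X\notin\mathcal E\}}-\frac b{\sqrt n}\mathbf 1_{\{X\in\mathcal E\}}\right\}.$$
On $\mathcal E$, this lowers the conditional mean by an amount that does not depend on $h$.

For large $n$ the density is at least $1/2$. So Lemma A.5 applies to $P'_h$, with (A.10) and $\Delta=(\Delta_h+b/\sqrt n)\mathbf 1_{\mathcal E}\ge0$. The resulting law $P''_h$ has regression function exactly $f(\theta_0+h/\sqrt n,\cdot)$. Since $s<\kappa_q$, we have $n^{-1/2}a_n^{-\beta}\to0$. By Assumption 4, $P''_h$ is in the model for large $n$.

*The limit experiment.* The samples under $P''_h$ and $P'_h$ are $o(1)$ apart in total variation, uniformly in $|h|\le c$. The density of one observation under $P'_h$, relative to its law under $P$, is the last display with $\tilde\psi$ in place of $\psi$. This density is $1+O(n^{-1/2})$. Hence any sequence $h_n$ with $|h_n|\le c$ defines a local sequence $P''_{h_n}$.

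Under $P'_h$, the observations with $X\in\mathcal E$ carry no information on $h$. The other observations form a locally asymptotically normal experiment that does not depend on $b$ and has information $J_\psi$. Adding an independent Gaussian observation, which can only lower the minimax risk, raises the information to $\bar I+2\epsilon\,\mathrm{Id}$. The Hájek-Le Cam theorem, with $c\to\infty$, gives $\mathcal R(\tilde\theta)\ge\mathcal L(\bar I+2\epsilon\,\mathrm{Id})$. Let $\epsilon\to0$. ■

**Proof of Theorem 7.** i) We have $\underline\kappa(0)=\infty$, so Theorem 4 i) gives the claim on $\hat\theta$.

Let $\tilde\theta$ be classically efficient as stated. Let $\mathcal F_s\subset\mathcal F$ consist of the laws with $L^q$ norm strictly below $K$ and $\log S(t)\sim-st$ as $t\to\infty$. These laws have $\kappa(1)=s$, and $v(1)<\infty$ by (A.7). The exponential law $F_1$ with mean $1/s$ is one of them.

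Suppose that $F_j\in\mathcal F_s$ has been built, and let $\psi_0$ be its bounded admissible function. Multiply $F_j$ by the density $1-b\psi_0/\sqrt n$. Then restore the mean by Lemma A.5, with $\Delta=b/\sqrt n$ and an exponent in $(s,\kappa_q)$ in (A.10). Call the result $F_{j,n}$.

A bounded change of density and a bounded translation preserve the tail exponent. So $F_{j,n}\in\mathcal F_s$ for large $n$, and $F_{j,n}\to F_j$ in total variation. Since $E[\eta\psi_0\mid X=1]=E[Y\psi_0\mid X=1]=1$, Le Cam's third lemma gives, under $F_{j,n}$,
$$\sqrt n(\tilde\theta-\theta_0)\Longrightarrow\mathcal N\left(-\frac b{2I(\mathcal X)v(1)},\ I(\mathcal X)^{-1}\right),$$
where $I(\mathcal X)$ and $v(1)$ refer to $F_j$.

Choose $b$, and then a sample size $m_j>m_{j-1}$ (with $m_0=1$), so large that $F_{j+1}=F_{j,m_j}$ satisfies
$$\mathbb P_{F_{j+1}}\big(\sqrt{m_j}\,|\tilde\theta-\theta_0|>j\big)\ge\tfrac34,\qquad d_{TV}(F_{j+1},F_j)\le2^{-j-2}/m_{j-1}.$$
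The laws $F_j$ converge in total variation to a continuous law $F_\infty$. It belongs to $\mathcal F$, by Fatou's lemma and uniform integrability. Since $m_j\,d_{TV}(F_\infty,F_{j+1})\le1/4$, the probability above is at least $1/2$ under $F_\infty$, for every $j$.

ii) We draw the law at random, in the manner of Devroye (1982). Let $\epsilon_j=2^{-j-1}$. Choose increasing sample sizes $m_j$ with $b_{m_j}\le\epsilon_{j+1}/8$. Take nested partitions of $[0,1)$ into $N_j$ equal intervals, with $N_1=16$ and $N_{j+1}\ge jm_j^2$.

At step $j$, each interval of the $j$-th partition that has no level yet receives level $j$, independently, with probability $\epsilon_j/(1-\sum_{i<j}\epsilon_i)$. A point thus has level $j$ with probability $\epsilon_j$, and no level with probability $1/2$. Independently, draw fair bits $\omega_j\in\{0,1\}$, and put
$$p=\tfrac12+\tfrac12\sum_j\epsilon_j\omega_j,\qquad\theta_0=\tfrac14+\tfrac p2 .$$

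Let $U_0$ and $U_1$ be the uniform laws on $[0,\frac12]$ and $[\frac12,1]$. At a point with no level, $Y$ has law $(1-p)U_0+pU_1$. At a point of level $j$, its law puts weight $w_j=(1-\omega_j)/4$ on $U_1$, weight $\frac78-w_j$ on $U_0$, and weight $\frac18$ on the uniform law on $[z_j-\frac14,z_j+\frac14]$. Here
$$z_j=8\theta_0-\tfrac74-4w_j\in[\tfrac54,\tfrac{13}4].$$
The conditional mean is $\theta_0$ everywhere, $Y\le4$, and the conditional variance is at least $1/48$. The last component is always censored.

Take a sample of size $m_j$. With probability at least $1-1/j$, its covariates lie in distinct intervals of the $(j+1)$-th partition. Condition on such covariates, on the bits and on steps $1,\dots,j$. The observations are then independent. At a sample point that has no level yet, the probability of censoring does not involve the bits, and the weight of $U_1$ is a fixed multiple of
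$$\frac p2+\sum_{i>j}\epsilon_iw_i=\frac14\Big(1+\sum_{i\le j}\epsilon_i\omega_i+\sum_{i>j}\epsilon_i\Big).$$
So the law of the data does not involve $\omega_{j+1}$. Changing that bit moves $\theta_0$ by $\epsilon_{j+1}/4$. Averaged over the random law, the probability of $|\tilde\theta-\theta_0|\ge b_{m_j}$ is therefore at least $(1-1/j)/2$.

By the reverse Fatou lemma, the limit superior in the statement has expectation at least $1/2$. It is thus at least $1/4$ with probability at least $1/3$. The measure of the set of points with no level has mean $1/2$ and variance at most $1/(4N_1)$. It is thus at least $1/4$ with probability at least $3/4$. Some realization has both properties. ■
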